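# One Crossing Too Many: The Testable Content of Monotone Likelihood Ratios in Stochastic Choice Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst sees how often a Bayesian decision maker takes each of finitely many actions in each of $N\ge3$ ordered states, but sees neither her utility nor her signals. Single crossing utility and monotone likelihood ratio (MLR) signals together restrict such data severely. We ask what survives if the payoff difference between two actions may change sign twice. For regular data, meaning positive choice probabilities and distinct revealed posteriors, nothing survives. Every such dataset is generated by strictly MLR signals, a double crossing utility, and uniquely optimal choices. More generally, with uniquely optimal choices, the hypothesis of at most $k$ crossings and signals that are totally positive of order $r\ge2$ restricts regular data if and only if $k<\min\{r,N-1\}$. For two actions we find the exact restriction. Although MLR alone cannot be refuted by regular data, it yields a lower bound on the decision maker's information. This bound gives a test when the dispersion of her stakes is limited.

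---

Monotone comparative statics under uncertainty rest on two assumptions: payoff differences cross zero once, and signals are ordered by their likelihood ratios. Bhatt (2025) studies what this pair implies for state conditional choice probabilities. He finds that the probabilities must themselves be MLR-ordered, a condition that few datasets satisfy.

Suppose that the test fails. The analyst may be reluctant to give up MLR signals, and single crossing is easy to doubt. A treatment may help only patients of intermediate severity, and a loan may be profitable only for borrowers of intermediate quality. It is then natural to allow a second crossing and to expect a weaker test, perhaps hump-shaped choice probabilities in place of monotone ones. This paper asks how the empirical content of the model declines as crossings are added.

It disappears at the first step. Call a dataset *regular* if all choice probabilities are positive and no two actions reveal the same posterior. With any finite number of actions and at least three states, every regular dataset is rationalized by strictly MLR information and a utility whose differences change sign at most twice. The decision maker (DM) is never indifferent. She can even be taken to minimize a weighted quadratic loss around a single-peaked target.

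This is one case of a general threshold. MLR is total positivity of order two, and higher orders are the classical assumption for preserving several sign changes. Our main theorem considers $k$ crossings, total positivity of order $r$, and uniquely optimal choices. If $k<r$, the odds of any two actions change direction at most $k-1$ times as the state rises. If $k\ge r$, every regular dataset is rationalizable. Thus the model loses all of its content on regular data as soon as the variation diminishing theorem ceases to apply. Moreover, with unrestricted utility, total positivity of all orders cannot be refuted by regular data.

An assumption that cannot be refuted may still support inference. We show that any MLR information structure that generates positive choice probabilities is at least as accurate as a logistic location experiment computed from them. The more the probabilities oscillate, the more the DM must know. A well informed DM makes frequent errors only where little is at stake, so oscillation reveals dispersion in the stakes. Consider two actions, double crossing, and regular data bounded away from zero. Then the logarithm of the least possible dispersion is of the order of the total variation of the choice probabilities, up to an additive term of order $\log N$.

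**Related literature.** The setting is that of Caplin and Martin (2015), who characterize Bayesian rationalizability without shape restrictions. Bhatt (2025) is the closest paper. He treats $k=1$, $r=2$, and discusses testing single crossing without MLR. We keep the assumption on information and relax the one on utility. Athey (2002) shows that neither assumption can be weakened if choices are always to be monotone, and Orrillo (2026) gives a strict version of the necessity of MLR. Those results exhibit a failure of monotonicity. They leave open whether some other restriction takes its place. Shmaya and Yariv (2016) prove an "anything goes" theorem for Bayesian updating, driven by the subject's conjectures about an experimental design.

For total positivity we rely on Karlin (1968) and Pinkus (2010). Choi and Smith (2017) use variation diminishing to aggregate ordinal properties, and Chen, Ishida and Suen (2022) study signaling when indifference curves cross twice. The necessity half of our theorem is an application of classical methods. Related results on the modes of ratios appear in Karp, Vishnyakova and Zhang (2024) and Derbazi (2025). Our main contribution is the converse. Its proof uses the familiar device of bordering a matrix with rapidly varying entries (see Fallat and Johnson, 2011). The difficulty here is that the rows must also induce prescribed choices and add up to prescribed data. Finally, our information bound concerns the order of Lehmann (1988). Comparing experiments through pairs of states goes back to Jewitt (2007); see also Cheng and Kim (2024). We chain such comparisons much as Dong, Roth and Su (2022) do for group privacy.

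Section 1 states the model and the main theorem. Section 2 treats two actions and Section 3 gives an example. Sections 4 and 5 prove necessity and sufficiency. Section 6 turns to information and stakes, and Section 7 discusses the scope of the results.

## 1. The Model

### 1.1 Preliminaries

The states are $\Theta=\{1,\dots,N\}$ with $N\ge3$, and the prior $\mu_0$ has full support. The action set $A$ has $M\ge2$ elements. Given a utility $u:A\times\Theta\to\mathbb R$, let $U_a\in\mathbb R^N$ have entries $\mu_0(\theta)u(a,\theta)$. Specifying the vectors $U_a$ is the same as specifying $u$. The unit vectors are $e_1,\dots,e_N$.

For a vector $d$, let $\operatorname{sc}(d)$ be its number of sign changes after zeros are deleted. The number of *turns* of a sequence is the number of sign changes of its successive differences.

**Definition 1.** A utility is *$k$-crossing* if $\operatorname{sc}(U_b-U_a)\le k$ for all $a,b\in A$.

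The definition uses no order on $A$. Single crossing utilities are 1-crossing, and every utility is $(N-1)$-crossing. We call a 2-crossing utility *double crossing*.

An *information structure* has finitely many signals $s=1,\dots,n$. It is a nonnegative $n\times N$ matrix $L=(\mu(s|\theta))$ whose columns sum to one and whose rows $\ell_s$ are nonzero. Action $a$ is optimal after signal $s$ exactly when it maximizes $U_a\cdot\ell_s$.

**Definition 2.** A matrix is $\mathrm{TP}_r$ if all its minors of order at most $r$ are nonnegative, and *strictly* $\mathrm{TP}_r$ if they are positive. It is (strictly) TP if this holds for minors of every order.

An information structure is MLR-ordered exactly when it is $\mathrm{TP}_2$. The standard facts that we need are listed in Appendix A as (A1)–(A5).

### 1.2 Data and rationalizability

A *dataset* $q$ specifies a distribution $q(\cdot|\theta)$ on $A$ for each state. Write $q_a=(q(a|\theta))_{\theta\in\Theta}$.

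**Definition 3.** A dataset is *$(k,r)$-rationalizable* if there are a $k$-crossing utility and a $\mathrm{TP}_r$ information structure such that each signal $s$ has a unique optimal action $\alpha(s)$, and
$$q_a=\sum_{s:\alpha(s)=a}\ell_s\qquad\text{for every }a\in A.$$

Bhatt (2025) permits mixing among optimal actions. We require uniqueness so that no rationalization can rely on the way ties are broken.

**Definition 4.** A dataset is *regular* if all its entries are positive and no two of the vectors $q_a$ are proportional.

Regular datasets form an open set of full measure. For positive data, nonproportionality is necessary for any rationalization. Indeed, summing over signals gives $(U_b-U_a)\cdot q_a<0<(U_b-U_a)\cdot q_b$.

**Theorem 1.** *Let $1\le k\le N-1$ and $2\le r\le N$. Every regular dataset is $(k,r)$-rationalizable if and only if $k\ge\min\{r,N-1\}$. More precisely, let $q$ be regular.*

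1. *If $k<r$ and $q$ is $(k,r)$-rationalizable, then for all $a\ne b$ the sequence $\theta\mapsto q(b|\theta)/q(a|\theta)$ has at most $k-1$ turns.*
2. *If $k\ge r$, then $q$ is $(k,r)$-rationalizable with a strictly $\mathrm{TP}_r$ information structure that has $M(N-1)$ signals.*
3. *The dataset $q$ is $(N-1,N)$-rationalizable.*

For $k=1$, part 1 says that all odds are monotone. This is Bhatt's condition, up to the ordering of the actions. For $k=r=2$, the utility in part 2 can be given a familiar form.

**Corollary 1.** *Every regular dataset is rationalized by a strictly MLR-ordered information structure and a utility*
$$u(a,\theta)=-w(\theta)\big(t_a-\varphi(\theta)\big)^2,$$
*for some distinct numbers $t_a$, positive weights $w$, and single-peaked target $\varphi$.*

If the target is monotone instead, this utility is 1-crossing and all odds must be monotone.

## 2. Binary-action case

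With two actions, the condition in part 1 is also sufficient. The rationalizable regular datasets are therefore known for every pair $(k,r)$.

**Proposition 1.** *Let $A=\{a,b\}$ and $k<r$. A regular dataset is $(k,r)$-rationalizable if and only if $q(b|\cdot)$ has at most $k-1$ turns.*

*Proof.* See Appendix B. ∎

To compare the strength of these tests, draw the numbers $q(b|\theta)$ independently and uniformly from $(0,1)$. Of the $N!$ possible rankings of these numbers, two are monotone and $2^N-2$ have at most one turn.

| Utility | Information | Probability of passing |
|---|---|---|
| 1-crossing | MLR | $2/N!$ |
| double crossing | $\mathrm{TP}_3$ | $(2^N-2)/N!$ |
| double crossing | MLR | $1$ |

The hump-shaped (or U-shaped) test that one might have expected is valid, but it is a test of $\mathrm{TP}_3$ information.

## 3. An Example

Take four equally likely states and two actions, with
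$$u(b,\cdot)-u(a,\cdot)=d=(-9,\,7,\,-1,\,-1).$$
Action $b$ is better only in state 2. The table lists $12\mu(s|\theta)$.

| Signal | $\theta=1$ | $\theta=2$ | $\theta=3$ | $\theta=4$ | $12\,d\cdot\ell_s$ | Choice |
|---|---|---|---|---|---|---|
| 1 | 6 | 0 | 0 | 0 | $-54$ | $a$ |
| 2 | 4 | 6 | 0 | 0 | $6$ | $b$ |
| 3 | 2 | 4 | 8 | 4 | $-2$ | $a$ |
| 4 | 0 | 2 | 4 | 8 | $2$ | $b$ |

Every $2\times2$ minor is nonnegative. Yet the choice switches three times, and
$$q(b|\cdot)=(1/3,\ 2/3,\ 1/3,\ 2/3).$$
By Proposition 1, no double crossing DM with $\mathrm{TP}_3$ information generates these data. Here the minor of the table on signals $2,3,4$ and states $1,2,3$ equals $-48$.

A higher signal can be evidence against state 1, which favors $b$. It can also be evidence for states 3 and 4, which favors $a$. MLR allows these two effects to take turns. Section 5 shows that they can do so indefinitely, and among any number of actions.

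## 4. Proof of Necessity

**Lemma 1.** *Let $P$ be an $m\times N$ TP matrix with $m\ge2$ whose columns sum to one. The sum of its even-numbered rows has at most $m-2$ turns.*

*Proof.* Define the tail sums $C_{i\theta}=\sum_{l\ge i}P_{l\theta}$. For $2\le i\le m$ and $\theta<N$, let $D_{i\theta}=C_{i,\theta+1}-C_{i\theta}$. We claim that $D$ is TP.

By (A3), rescaling of columns and continuity, it suffices to treat strictly TP matrices $P$. The matrix $C$ is the product of the upper triangular matrix of ones with $P$. The former is TP and has principal minors equal to one, so $C$ is strictly TP by the Cauchy–Binet formula.

The first row of $C$ consists of ones. Differencing adjacent columns therefore shows that the minor of $D$ on rows $I$ and columns $\theta,\dots,\theta+p-1$ equals the minor of $C$ on rows $\{1\}\cup I$ and columns $\theta,\dots,\theta+p$. This is positive, and (A2) proves the claim.

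The sum of the even rows of $P$ is $\sum_{i\ge2}(-1)^iC_{i\cdot}$. Its vector of increments is $D^\top(1,-1,1,\dots)^\top$, which has at most $m-2$ sign changes by (A1). ∎

Now let $k<r$, let a regular dataset $q$ be $(k,r)$-rationalized, and fix $a\ne b$. By (A1), the vector $L(U_b-U_a)$ has at most $k$ sign changes. It is positive at signals that induce $b$ and negative at signals that induce $a$. Delete all other signals. The remaining ones form $m$ consecutive blocks that alternately induce the two actions, where $2\le m\le k+1\le r$.

Add up the rows in each block, and divide column $\theta$ by $q(a|\theta)+q(b|\theta)$. Each minor of the resulting matrix is a positive multiple of a sum of minors of $L$ of order at most $r$. The matrix is thus TP. By Lemma 1, the sequence
$$\frac{q(b|\theta)}{q(a|\theta)+q(b|\theta)}$$
has at most $m-2\le k-1$ turns. The odds are a strictly increasing function of this ratio, which proves part 1.

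If in addition $k<N-1$, then part 1 rejects every regular dataset in which some odds sequence has $N-2$ turns. Such datasets form a nonempty open set. This proves the "only if" assertion of Theorem 1.

## 5. Proof of Sufficiency

Fix a regular dataset. In Sections 5.1 and 5.2 we assume $2\le r\le N-1$ and construct an $r$-crossing rationalization, which proves part 2. The utility will be
$$U_a=t_af-\tfrac12t_a^2e_1,\qquad t_a=\frac{f\cdot q_a}{q(a|1)},\tag{1}$$
for a vector $f$ with $f_1=0$ and $f_2=1$. After a signal with $\mu(s|1)>0$, this DM selects the action whose $t_a$ is closest to $f\cdot\ell_s/\mu(s|1)$.

All actions are equally good on the subspace where the numerator and the denominator of this ratio both vanish. We let the signals approach that subspace geometrically fast. The direction of approach determines the action, but it will not affect the sign of any minor of order at most $r$.

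There are $n=M(N-1)$ signals, divided into consecutive *rounds* $j=2,\dots,N$ of $M$ signals each. The signals $1,\dots,M$ of round 2 are called *early*, and the others *late*. In each round $j\ge3$, assign the $M$ actions to the $M$ signals in any order, and write $\alpha(s)$ for the action assigned to $s$. Let $S_a$ be the set of the $N-2$ late signals assigned to $a$. The early signals will be assigned afterwards.

We write $[v_1,\dots,v_p]_I$ for the determinant of the columns $v_1,\dots,v_p$ restricted to a set $I$ of $p$ rows. The symbol $X_J$ denotes the columns $X_\theta$, $\theta\in J$, in increasing order. Throughout, $J\subseteq\{3,\dots,N\}$, and an empty determinant equals one.

### 5.1 Constructing the utility function

For $\beta>0$, define
$$f^0=\sum_{\theta=2}^{r+1}(-\beta)^{\theta-2}e_\theta .$$

**Lemma 2.** *For every sufficiently small $\beta>0$, we have $f^0\cdot q_a>0$ for all $a$, and there is a strictly TP matrix $X$ with $n$ rows and columns $X_3,\dots,X_N$ such that:*

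*(a) For each $a$, the square system*
$$\sum_{s\in S_a}\lambda^0_sX_{s\theta}=q(a|\theta),\qquad\theta=3,\dots,N,$$
*is nonsingular and has a positive solution.*

*(b) The column $y^0=-\sum_{\theta\ge3}f^0_\theta X_\theta$ satisfies $[y^0,X_J]_I\ge0$ for all $I$ and $J$. The inequality is strict if $|J|\le r-2$.*

*Proof.* Let $E$ have columns indexed by $3,\dots,N$. A row in round $j$ has a one in column $\max\{j,3\}$ and zeros elsewhere. This matrix has full column rank and is TP by (A5).

Let $G$ be the $n\times n$ matrix with entries $\sigma^{(s-s')^2}$, where $0<\sigma<1$. By (A4) and Cauchy–Binet, $W=GE$ is strictly TP. Set
$$X_\theta=W_\theta+\beta W_{\theta+1}\quad(3\le\theta\le r),\qquad X_\theta=W_\theta\quad(r<\theta\le N).$$
The sum defining $y^0$ telescopes to $y^0=\beta W_3$.

Expand $[X_J]_I$ or $[y^0,X_J]_I$ by multilinearity. Each term is a positive multiple of a determinant of columns of $W$ whose indices are weakly increasing. It is zero if an index repeats and positive otherwise.

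In $[X_J]_I$, the term that uses $W_\theta$ for each $\theta\in J$ is positive. Hence $X$ is strictly TP. If $|J|\le r-2$, then $J$ omits some $i\in\{3,\dots,r+1\}$. In $[y^0,X_J]_I$, use $W_{\theta+1}$ for the elements $\theta<i$ of $J$ and $W_\theta$ for the others. No index repeats, so this term is positive. This proves (b).

As $\sigma,\beta\to0$, we have $X\to E$. The matrix of the system in (a) then tends to the identity, and $f^0\cdot q_a\to q(a|2)$. Since $q$ is positive, the remaining assertions hold for small $\sigma$ and $\beta$. ∎

Fix such $\beta$ and $X$. Let $f$ be close to $f^0$, with $f_1=0$ and $f_2=1$, so that the numbers $t_a$ in (1) are positive. Put $y=-\sum_{\theta\ge3}f_\theta X_\theta$. Given positive numbers $h_s$, define a matrix $Z$ by
$$Z_{s1}=\frac{h_s}{t_{\alpha(s)}},\qquad Z_{s2}=h_s+y_s,\qquad Z_{s\theta}=X_{s\theta}\quad(\theta\ge3).\tag{2}$$
Its rows $z_s$ satisfy
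$$f\cdot z_s=h_s=t_{\alpha(s)}Z_{s1}.\tag{3}$$
For now we use only the late rows, for which we set $h_s=\varepsilon^s$.

**Lemma 3.** *One can choose $\varepsilon>0$ and $f$, arbitrarily close to $f^0$, so that:*

*(a) the late rows of $Z$ form a strictly $\mathrm{TP}_r$ matrix;*

*(b) $[Z_2-t_aZ_1,X_J]_I>0$ for every $a$, every $J$ with $|J|\le r-2$, and every set $I$ of $|J|+1$ late rows;*

*(c) $c_a^0:=f\cdot q_a-\sum_{s\in S_a}\lambda^0_sh_s>0$ for every $a$;*

*(d) the numbers $t_a$ are distinct, and $f_\theta$ has sign $(-1)^{\min\{\theta,r+1\}}$ for all $\theta\ge2$.*

*Proof.* First take $f=f^0$ and let $\varepsilon\to0$. Minors that avoid columns 1 and 2 are minors of $X$, and so are positive. For the others, let $s$ be the first element of a set $I$ of late rows, and let $I'=I\setminus\{s\}$. Expansion along the first column gives
$$
\begin{aligned}
[Z_1,X_J]_I&=\varepsilon^s\big([X_J]_{I'}/t_{\alpha(s)}+O(\varepsilon)\big),\\
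[Z_2,X_J]_I\ \ge\ [h,X_J]_I&=\varepsilon^s\big([X_J]_{I'}+O(\varepsilon)\big),\\
[Z_1,Z_2,X_J]_I&=\varepsilon^s\big([y^0,X_J]_{I'}/t_{\alpha(s)}+O(\varepsilon)\big).
\end{aligned}
$$
The inequality in the second line is Lemma 2(b). The third line uses $Z_2=y^0+O(\varepsilon)$. In that line a minor of order at most $r$ has $|J|\le r-2$, so its leading coefficient is positive, again by Lemma 2(b). Thus (a) holds for small $\varepsilon$.

The expressions in (b) and (c) converge to $[y^0,X_J]_I>0$ and $f^0\cdot q_a>0$. Fix $\varepsilon$ so that (a)–(c) all hold.

These are finitely many strict inequalities, continuous in $(f_3,\dots,f_N)$. They persist on a neighborhood of $f^0$. That neighborhood meets the orthant prescribed in (d) in a nonempty open set. Finally,
$$t_a-t_b=\sum_{\theta\ge2}f_\theta\left(\frac{q(a|\theta)}{q(a|1)}-\frac{q(b|\theta)}{q(b|1)}\right).\tag{4}$$
By regularity, this affine function of $(f_3,\dots,f_N)$ is not identically zero when $a\ne b$. We can therefore choose $f$ in the open set so that none of these differences vanishes. ∎

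Fix these $\varepsilon$ and $f$, and define the utility by (1). Then
$$U_b-U_a=(t_b-t_a)\left(f-\frac{t_a+t_b}{2}\,e_1\right).$$
The vector in parentheses alternates in sign over the states $1,\dots,r+1$ and keeps its sign afterwards. The utility is therefore $r$-crossing.

### 5.2 Constructing the information structure and the choice rule

Assign the actions to the early signals so that $t_{\alpha(1)}<\dots<t_{\alpha(M)}$. Complete the matrix (2) by setting $h_s=K^{M+1-s}$ for $s\le M$.

**Lemma 4.** *For all large $K$, the matrix $Z$ is strictly $\mathrm{TP}_r$.*

*Proof.* By Lemmas 2 and 3(a), we need only consider minors that involve column 1 or 2 and whose first row $s$ is early. Let $I$ be the set of rows, $I'=I\setminus\{s\}$, and $t=t_{\alpha(s)}$. As $K\to\infty$, we have $h_s\to\infty$ and $h_i/h_s\to0$ for every $i>s$.

Suppose that the minor involves exactly one of the first two columns. After division by $h_s$, it converges to $[X_J]_{I'}/t$ or to $[X_J]_{I'}$. Both are positive.

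Suppose that it involves both, so that $|J|\le r-2$. Replacing $Z_2$ by $V=Z_2-tZ_1$ leaves the minor unchanged. We have
$$V_i=h_i\left(1-\frac{t}{t_{\alpha(i)}}\right)+y_i,\qquad V_s=y_s.$$
Let $s'$ be the second row in $I$.

If $s'$ is late, the only entry that depends on $K$ is $Z_{s1}$. The minor divided by $h_s$ converges to $[V,X_J]_{I'}/t$, which is positive by Lemma 3(b).

If $s'$ is early, divide the first column by $h_s$ and the second by $h_{s'}$. The determinant converges to
$$\frac1t\left(1-\frac{t}{t_{\alpha(s')}}\right)[X_J]_{I\setminus\{s,s'\}},$$
which is positive by the ordering of the early signals. ∎

It remains to scale the rows so that they add up to the data. Fix $a$, and let $i$ be its early signal. Consider the following system in the unknowns $c_a$ and $(\lambda_s)_{s\in S_a}$:
$$
c_a+\sum_{s\in S_a}\lambda_sh_s=f\cdot q_a,\qquad
\frac{c_a}{h_i}X_{i\theta}+\sum_{s\in S_a}\lambda_sX_{s\theta}=q(a|\theta)\quad(\theta\ge3).\tag{5}
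$$
As $K\to\infty$, its coefficient matrix converges to a block triangular matrix, which is nonsingular by Lemma 2(a). The limiting solution is $(c_a^0,\lambda^0)$, which is positive. Fix $K$ so large that Lemma 4 applies and (5) has a positive solution for every $a$.

Set $\lambda_i=c_a/h_i$ for the early signal $i$ of each action $a$, and let $\ell_s=\lambda_sz_s$ for all $s$. The matrix $L$ with these rows is strictly $\mathrm{TP}_r$.

Let $p_a=\sum_{s:\alpha(s)=a}\ell_s$. By (5), $p_a$ agrees with $q_a$ in the states $\theta\ge3$. By (3) and (5), we have $f\cdot p_a=f\cdot q_a$. Since $f_1=0$ and $f_2=1$, the two vectors also agree in state 2. In state 1, the same equations give $p_a(1)=f\cdot q_a/t_a=q(a|1)$. Hence $p_a=q_a$. In particular, the columns of $L$ sum to one.

Finally, (1) and (3) give
$$U_b\cdot\ell_s=\tfrac12\,\mu(s|1)\left(t_{\alpha(s)}^2-(t_b-t_{\alpha(s)})^2\right).$$
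Thus $\alpha(s)$ is the unique optimal action at $s$. This proves part 2 of Theorem 1.

*Proof of Corollary 1.* Take $r=2$, so that $f_\theta<0$ for $\theta\ge3$. Keep $L$, $f$ and the numbers $t_a$. In the formula for $U_a$, replace $e_1$ by
$$g=e_1+\delta e_2+\delta\sum_{\theta\ge3}\frac{|f_\theta|}{\theta}e_\theta .$$
For small $\delta>0$, the unique optimal actions are unchanged. Up to a term that does not depend on $a$, the new $U_a(\theta)$ equals $-\frac12g_\theta(t_a-f_\theta/g_\theta)^2$. The target $f_\theta/g_\theta$ takes the values $0,\ 1/\delta,\ -3/\delta,\dots,-N/\delta$, so it is single-peaked. ∎

### 5.3 Unrestricted utility

To prove part 3, we use signals that each leave only two adjacent states possible. For positive weights $w_\theta$, redefine
$$f=\sum_{\theta\text{ even}}w_\theta e_\theta,\qquad g=\sum_{\theta\text{ odd}}w_\theta e_\theta,\qquad t_a=\frac{f\cdot q_a}{g\cdot q_a},\qquad U_a=t_af-\tfrac12t_a^2g.$$
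Let $\nu^a_\theta$ equal $w_\theta$ for even $\theta$ and $t_aw_\theta$ for odd $\theta$. Put $y^a_\theta=\nu^a_\theta q(a|\theta)$.

Start with $w_1=1$ and $w_\theta=\beta^{\theta-2}$ for $\theta\ge2$. As $\beta\to0$, we have $t_a\to q(a|2)/q(a|1)$. Hence $y^a_2>\dots>y^a_N>0$ for every $a$ when $\beta$ is small.

Now perturb $w$, preserving these inequalities, so that the $t_a$ are distinct. This is possible because $t_a=t_b$ requires
$$\sum_{\theta\text{ even},\ \theta'\text{ odd}}w_\theta w_{\theta'}\big(q(a|\theta)q(b|\theta')-q(b|\theta)q(a|\theta')\big)=0,$$
and regularity makes this a nonzero polynomial in $w$.

For $0\le j\le N$, let $c^a_j=\sum_{\theta>j}(-1)^{\theta-j-1}y^a_\theta$. Then $c^a_N=0$, and $c^a_0=0$ by the definition of $t_a$. The other $c^a_j$ are positive, and $c^a_{\theta-1}+c^a_\theta=y^a_\theta$. For $1\le j<N$, introduce a signal with row
$$\ell_{ja}=c^a_j\left(\frac{e_j}{\nu^a_j}+\frac{e_{j+1}}{\nu^a_{j+1}}\right).$$
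The rows of action $a$ add up to $q_a$. Each satisfies $f\cdot\ell_{ja}=t_a\,g\cdot\ell_{ja}>0$, so $a$ is uniquely optimal there. Order the signals first by $j$, and then by the ratio of entry $j+1$ to entry $j$. The resulting matrix is TP by (A5). This proves part 3 and completes the proof of Theorem 1.

## 6. Revealed Informedness

Bhatt (2025) uses the Lehmann order to compare particular rationalizations of MLR-ordered datasets. We now give a bound that holds for every MLR information structure consistent with the data, whether or not the data are MLR-ordered.

For a positive dataset, define
$$\omega_\theta=\sum_{a}\min\{q(a|\theta),q(a|\theta+1)\},\qquad \tau_\theta=-\sum_{j<\theta}\log\omega_j,\qquad T=\tau_N.$$
The number $1-\omega_\theta$ is the total variation distance between the choices in adjacent states. We call $T$ the *length* of the data.

Let $F_\theta$ be the distribution function, in state $\theta$, of the signal minus an independent uniform variable on $(0,1)$. This makes the signal continuous without changing its information.

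**Theorem 2.** *Suppose that a positive dataset is generated by an MLR-ordered information structure and any choice rule, possibly random or suboptimal. Then, for all $\theta<\theta'$ and all $x$,*
$$F_{\theta'}(x)\big(1-F_\theta(x)\big)\le e^{-(\tau_{\theta'}-\tau_\theta)}F_\theta(x)\big(1-F_{\theta'}(x)\big).\tag{6}$$
*Suppose in addition that the chosen actions are optimal. Let $d=U_b-U_a$, and let $m$ be a state with $d_m>0$. Then*
$$q(a|m)\le2\sum_{\theta:\,d_\theta<0}\sqrt{\frac{|d_\theta|}{d_m}}\;e^{-|\tau_\theta-\tau_m|/2}.\tag{7}$$

*Proof.* See Appendix C. ∎

Equality holds in (6) for the experiment that reports $\tau_\theta$ plus standard logistic noise. The DM's information is therefore at least as accurate as that experiment, in Lehmann's sense.

For example, let there be two actions, let $N$ be odd, and let $q(b|\cdot)$ alternate between $1/3$ and $2/3$. Choices in states $1$ and $N$ have the same distribution. Yet a DM with MLR signals must be able to distinguish these states with both error probabilities at most $(2/3)^{(N-1)/2}$.

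When payoffs are known, (7) is a testable implication of MLR alone. When they are unknown, it bounds their dispersion. For a payoff difference $d=U_b-U_a$ with no zero entries, define the *stake ratio*
$$\rho(d)=\frac{\max_\theta|d_\theta|}{\min_\theta|d_\theta|}.$$

**Theorem 3.** *Let $q$ be regular, with length $T$ and smallest entry $\eta$.*

1. *In any $(k,2)$-rationalization, each payoff difference $d$ with no zero entries satisfies*
$$\log\rho(d)\ \ge\ \frac{T}{2k}-\frac52\log\frac{2N}{\eta}.$$
2. *If there are two actions, some $(2,2)$-rationalization has a payoff difference $d$ with no zero entries and*
$$\log\rho(d)\ \le\ \frac{T}{\eta}+\log\frac{8N}{\eta^2}.$$

*Proof.* See Appendix C. ∎

For the alternating data above, the least stake ratio of a double crossing DM with MLR signals thus lies between two exponentials in $N$. For two-action data of bounded length and fixed $\eta$, a ratio of order $N$ suffices, however many turns the data have.

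## 7. Discussion

**Small departures from single crossing.** Suppose that $A$ is ordered and that $q(a|2)/q(a|1)$ is strictly increasing in $a$. The data in all other states may be arbitrary positive probabilities. For $r=2$, our construction lets $f$ be arbitrarily close to $e_2$, so the $t_a$ can be made increasing in $a$. Keeping the $t_a$ and replacing each $f_\theta$ by $|f_\theta|$ then gives a single crossing utility. The change is arbitrarily small relative to the stakes in states 1 and 2. Hence data that strictly pass Bhatt's test on the two lowest states alone are rationalized by MLR signals and an almost single crossing utility.

**The direction of crossing.** Definition 1 allows both patterns $(-,+,-)$ and $(+,-,+)$. Prescribing the direction can restore some content. For example, take two actions and $q(b|\cdot)=(2/3,1/3,2/3)$. Theorem 1 rules out a 1-crossing utility. The pattern $(-,+,-)$ for $d=U_b-U_a$ is also impossible, since it gives $d\cdot q_b<d\cdot q_a$. One further crossing removes this distinction, because $(-,+,-,+)$ contains both patterns.

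**Zeros in the data.** Positivity cannot be dropped from parts 2 and 3 of Theorem 1. Let $N=3$, and suppose that two actions are each chosen in states 1 and 3 but never in state 2. Under MLR, a signal that is possible in states 1 and 3 is also possible in state 2. The signals that induce these actions must therefore reveal the state. Both actions would then be uniquely optimal in state 1, which is impossible.

**What remains open.** Theorem 1 determines, for every number of actions, which pairs $(k,r)$ restrict regular data. When there is a restriction, we have described it exactly only for two actions. For three or more actions and $2\le k<\min\{r,N-1\}$, we have shown that the bound on turns is necessary, and we leave a full characterization open.

## Appendix A. Total Positivity

Facts (A1)–(A4) are classical; see Karlin (1968) and Pinkus (2010).

**(A1) Variation diminishing.** If $L$ is $\mathrm{TP}_r$ and $\operatorname{sc}(d)\le r-1$, then $\operatorname{sc}(Ld)\le\operatorname{sc}(d)$. If $L$ is TP, this holds for all $d$.

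**(A2) Fekete's criterion.** A matrix is strictly TP if all its minors on consecutive columns are positive.

**(A3) Whitney's density theorem.** Every TP matrix is a limit of strictly TP matrices of the same size.

**(A4) Gaussian matrices.** For $0<\sigma<1$, the matrix $(\sigma^{(i-j)^2})_{i,j=1}^n$ is strictly TP.

**(A5) Path matrices.** Suppose that the rows of a matrix are positive multiples of points taken in order, with repetition allowed, along the polygonal path $e_1\to e_2\to\cdots$. Then the matrix is TP.

To see (A5), start from the identity matrix. Inserting between two adjacent rows a nonnegative combination of them preserves TP, by multilinearity. So does deleting a row or multiplying it by a positive number. These operations produce every such matrix.

## Appendix B. Proof for the Binary Case

Necessity is part 1 of Theorem 1. For sufficiency, let $x_\theta=q(b|\theta)$. This sequence is nonconstant by regularity. Suppose that it has $m-2$ turns, where $2\le m\le k+1$.

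Choose $1=\theta_0<\dots<\theta_{m-1}=N$ so that $x$ is monotone and nonconstant on each $[\theta_{j-1},\theta_j]$, with alternating directions. Exchanging the names of the actions if necessary, assume that it first increases.

Use $m$ signals. In a state $\theta\in(\theta_{j-1},\theta_j]$, give probability $x_\theta$ to the even member of $\{j,j+1\}$ and probability $1-x_\theta$ to the odd member. Treat state 1 in the same way, with $j=1$. Within each such group of states, the probability of signal $j+1$ is nondecreasing. By (A5) applied to the transpose, the matrix $L$ is TP.

The columns $\theta_0,\dots,\theta_{m-1}$ are linearly independent. The first two are distinct distributions on $\{1,2\}$, and each later one gives positive probability to a new signal. There is thus a vector $d$, supported on these $m$ states, with $(Ld)_s=(-1)^s$ for all $s$. It has at most $m-1\le k$ sign changes. With $U_a=0$ and $U_b=d$, the DM strictly prefers $b$ at even signals and $a$ at odd ones. Her choices generate $q$. ∎

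## Appendix C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $\phi$ and $\psi$ be the densities of $F_\theta$ and $F_{\theta+1}$. If $C(a|s)$ is the choice rule, then
$$\int\min\{\phi,\psi\}=\sum_a\sum_sC(a|s)\min\{\mu(s|\theta),\mu(s|\theta+1)\}\le\omega_\theta .$$

Put $p=F_\theta(x)$ and $p'=F_{\theta+1}(x)$. MLR implies $p'\le p$. Suppose that $0<p'\le p<1$. For $z\le x<z'$, MLR gives $\psi(z)\phi(z')\le\phi(z)\psi(z')$. Integrating over $z$ shows that $\psi\ge(p'/p)\phi$ above $x$. Integrating over $z'$ shows that $\phi\ge\frac{1-p}{1-p'}\psi$ below $x$. Both factors are at most one, so
$$\omega_\theta\ \ge\ \frac{p'}{p}(1-p)+\frac{1-p}{1-p'}\,p'\ =\ \frac{p'(1-p)}{p(1-p')}\,(1-p'+p)\ \ge\ \frac{p'(1-p)}{p(1-p')}.\tag{8}$$

Inequality (6) is trivial if $F_{\theta'}(x)=0$ or $F_\theta(x)=1$. Otherwise $F_j(x)\in(0,1)$ for all $\theta\le j\le\theta'$. Multiplying (8) over adjacent pairs of states then gives (6).

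Next, take $\theta<\theta'$ and numbers $B,B'>0$. By continuity, there is an $x$ with $B(1-F_\theta(x))=B'F_{\theta'}(x)$. For this $x$, (6) yields
$$
\begin{aligned}
\sum_s\min\{B\mu(s|\theta),B'\mu(s|\theta')\}&\le B(1-F_\theta(x))+B'F_{\theta'}(x)\\
&=2\sqrt{BB'(1-F_\theta(x))F_{\theta'}(x)}\\
&\le2\sqrt{BB'}\,e^{-(\tau_{\theta'}-\tau_\theta)/2}.
\end{aligned}\tag{9}
$$
If $C(a|s)>0$, optimality gives $d\cdot\ell_s\le0$. Hence $d_m\mu(s|m)\le\sum_{\theta:d_\theta<0}|d_\theta|\mu(s|\theta)$, and therefore
$$d_m\mu(s|m)\le\sum_{\theta:d_\theta<0}\min\{d_m\mu(s|m),\,|d_\theta|\mu(s|\theta)\}.$$
Multiply by $C(a|s)\le1$, sum over $s$, and apply (9) to each term. Division by $d_m$ gives (7). ∎

*Proof of Theorem 3, part 1.* Both actions are chosen, so $d$ takes both signs. For a state $m$, let $R_m$ be the least value of $|\tau_\theta-\tau_m|$ over the states $\theta$ with $d_\theta d_m<0$. Apply (7), exchanging the actions if $d_m<0$. We obtain $\eta\le2N\sqrt{\rho(d)}\,e^{-R_m/2}$, so
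$$R_m\le R:=\log\rho(d)+2\log(2N/\eta).$$

There are at most $k$ indices $i$ with $d_id_{i+1}<0$. Every $\tau_m$ is within $R$ of one of the corresponding points $\tau_i$. Since $\omega_\theta\ge\eta$, every point of $[0,T]$ is within $\frac12\log(1/\eta)$ of some $\tau_m$. Hence
$$T\le k\big(2R+\log(1/\eta)\big)\le k\big(2\log\rho(d)+5\log(2N/\eta)\big),$$
which is the stated bound. ∎

*Proof of Theorem 3, part 2.* Let $c$ range over the two actions. Set $w_2=1$ and
$$w_3=\frac12\min_c\frac{q(c|2)}{q(c|3)},\qquad w_{\theta+1}=w_\theta\min_c\frac{q(c|\theta)}{q(c|\theta+1)}\quad(3\le\theta<N).$$
These weights are nonincreasing. We have
$$\frac{q(c|\theta+1)}{q(c|\theta)}\le1+\frac{1-\omega_\theta}{\eta}\le\omega_\theta^{-1/\eta},$$
so $w_N\ge\frac12e^{-T/\eta}$.

Define
$$m_{jc}=w_jq(c|j)-w_{j+1}q(c|j+1)\quad(2\le j<N),\qquad m_{Nc}=w_Nq(c|N).$$
These numbers are nonnegative, and $m_{2c}>0$. They satisfy $\sum_{j\ge\theta}m_{jc}=w_\theta q(c|\theta)$ for $\theta\ge2$.

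For $\theta\ge3$, choose $v_\theta\in\big(w_\theta/(4N),\,w_\theta/(2N)\big)$, and put
$$\kappa_j=1-\sum_{\theta=3}^j\frac{v_\theta}{w_\theta},\qquad t_c=\frac{\sum_jm_{jc}\kappa_j}{q(c|1)}=\frac{q(c|2)-\sum_{\theta\ge3}v_\theta q(c|\theta)}{q(c|1)}.$$
The $\kappa_j$ are strictly decreasing and lie in $(1/2,1]$. Consequently $\eta/2<t_c<1/\eta$. As in (4), we may choose $v$ so that the two values $t_c$ differ. Name the actions so that $t_a<t_b$.

Choose $t_a<t'<t<t_b$, with $t'$ so close to $t_b$ that $\kappa_j/t_b>\kappa_{j+1}/t'$ for $2\le j<N$. Set $\xi_{jb}=\kappa_j/t_b$ for $j\ge2$, and $\xi_{ja}=\kappa_j/t'$ for $j\ge3$. Then $\sum_jm_{jb}\xi_{jb}=q(b|1)$. Define $\xi_{2a}$ by the equation $\sum_jm_{ja}\xi_{ja}=q(a|1)$. Since $t_a<t'$, we get $\xi_{2a}>\kappa_2/t'$. Thus
$$\xi_{2a}>\xi_{2b}>\xi_{3a}>\xi_{3b}>\dots>\xi_{Nb}>0.$$

In this order, introduce signals $(j,c)$ with rows
$$\ell_{jc}=m_{jc}\left(\xi_{jc},\ \frac1{w_2},\dots,\frac1{w_j},\ 0,\dots,0\right),$$
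omitting those with $m_{jc}=0$. The rows of action $c$ add up to $q_c$. After each row is divided by $m_{jc}$, a later row differs from an earlier one only by a smaller first entry and a weakly longer support. Every $2\times2$ minor is therefore nonnegative.

Let $U_a=0$ and $U_b=d=(-t,1,-v_3,\dots,-v_N)$. This utility is double crossing. Moreover, $d\cdot\ell_{jc}=m_{jc}(\kappa_j-t\xi_{jc})$ is positive for $c=b$ and negative for $c=a$. We have thus obtained a $(2,2)$-rationalization.

Finally, $\max_\theta|d_\theta|\le1/\eta$, while
$$\min_\theta|d_\theta|\ge\min\left\{\frac\eta2,\frac{w_N}{4N}\right\}\ge\frac{\eta\,e^{-T/\eta}}{8N}.$$
Hence $\rho(d)\le8Ne^{T/\eta}/\eta^2$. ∎
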